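# The Exact Rate of the Best Step Length Schedule for SGD at Every Variance Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

When the variance of a stochastic gradient is at most $M_V$ times the squared norm of the true gradient, the customary step length for stochastic gradient descent (SGD) is $1/(L(1+M_V))$. We determine what the best schedule of step lengths achieves. For every $M_V>0$, the smallest worst-case error of $n$ SGD steps on smooth convex functions, over all predetermined nonnegative step lengths, is $n^{-p(M_V)+o(1)}$. Here $p(M_V)$ is the critical exponent of an explicit recursion on pairs of positive numbers. The upper and lower bounds thus have the same exponent at every noise level. To our knowledge, such a result was previously available only without noise, where the answer is the silver rate. We also show that $p$ is continuous and that $\sqrt{M_V}\,(p(M_V)-1)$ is nondecreasing, with a finite positive limit.

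## 1 Introduction

Large training problems are usually solved by SGD, whose performance depends heavily on its step lengths. Let $F:\mathbb R^d\to\mathbb R$ be convex with an $L$-Lipschitz gradient, and consider

$$w_k=w_{k-1}-\alpha_k g_k. \tag{1}$$

Writing $\mathbb E_k$ for expectation given the history before step $k$, we assume

$$\mathbb E_k\, g_k=\nabla F(w_{k-1}),\qquad \mathbb E_k\|g_k\|^2\le(1+M_V)\|\nabla F(w_{k-1})\|^2. \tag{2}$$

We call $M_V$ the *variance ratio*. Averaging independent samples divides it by the batch size.

Sun and Xie [1] ask which principles should govern $\alpha_k$. Starting from the classical choice $1/(L(1+M_V))$ [2], they treat nonlinearity and noise as separate factors and track each with its own ratio. They measure success against the best hand-tuned step length. This raises the question of how good hand tuning can be when both quantities are known and every step is tuned separately.

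**Our Goals.** We study

$$\mathcal E_n(M_V)=\inf_{\alpha_1,\dots,\alpha_n\ge0}\ \sup\ \frac{\mathbb E[F(w_n)-F(w_*)]}{L\|w_0-w_*\|^2}. \tag{3}$$

The supremum runs over all dimensions, all such $F$ with a minimizer $w_*$, all starting points, and all stochastic gradients satisfying (2). By scaling, $\mathcal E_n$ does not depend on $L$. Our aim is its exact exponent of decay.

**Long Steps With and Without Noise.** For $M_V=0$, Altschuler and Parrilo [3] obtained the silver exponent $\log_2(1+\sqrt2)$ by inserting occasional long steps. Zhang and Jiang [4] and Grimmer, Shu and Wang [5] gave rules for concatenating such schedules. Following a lower bound by Ma and Chen [6], Ye and Liu [7] proved that the silver exponent is optimal, and Jeong and Hong [8] made the bound sharp up to constants. Adaptive and random steps can exceed it [9, 10].

Long steps under additive noise are studied in [11–14]. See also [15] on their sample cost and [16] on deterministic relative errors. Under (2), momentum achieves the rate $n^{-2}$ [17, 18], but such methods are not of the form (1).

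**Contributions.** We prove that $\mathcal E_n(M_V)=n^{-p(M_V)+o(1)}$ for every $M_V>0$. The proof has three parts.

1. A rule for joining two stochastic schedules by a long step gives the upper bound.
2. A branching family of hard problems turns any good schedule into a solution of a system of scalar inequalities.
3. Extreme solutions of that system correspond to triangulations of a polygon, and each triangle reproduces the joining rule. This is why the two bounds meet.

The first part extends the concatenation rules of [4, 5], using iterates as comparison points as in [19]. The second borrows from the noise-free lower bounds [6–8] the idea of passing the error between coordinates at selected long steps, turning the gradient in between.

## 2 The Joining Algorithm

We write $\nu=M_V$ and $r=1+\nu$, and take $L=1$ unless stated otherwise.

### 2.1 Step Length Selection

**Reserve.** The *length* of a schedule is $H=\sum_k\alpha_k$. The schedule has *reserve* $Q\ge0$ if

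$$\mathbb E\Big[\|w_n-z\|^2+2H\big(F(w_n)-F(z)\big)+Q\|\nabla F(w_n)\|^2\Big]\le\|w_0-z\|^2 \tag{4}$$

for all $w_0$ and $z$, every convex 1-smooth $F$ (with or without a minimizer), and all gradients satisfying (2). Taking $z=w_*$ bounds the error in (3) by $1/(2H)$. The reserve is what will pay for a subsequent long step.

**Joins.** Given two pairs $(a,P)$ and $(b,Q)$ of positive numbers, let $h\in(0,b)$ be the unique solution of

$$r h^2\Lambda=P,\qquad\text{where}\quad \Lambda=\frac{b+2a+h}{b-h}. \tag{5}$$

Their *join* is the pair $(H,\Lambda Q)$, with $H=a+h+b$. It describes a schedule of length $a$, then one step $h$, then a schedule of length $b$. For any $0\le h<b$, the formula for $\Lambda$ gives

$$\Lambda(b^2-h^2)=H^2-a^2,\qquad\text{so}\qquad \frac{\Lambda Q}{H^2}\ge\frac{Q}{b^2}\Big(1-\frac{a^2}{H^2}\Big). \tag{6}$$

**The Critical Exponent.** A *join tree* is a finite ordered binary tree. Its leaves carry pairs $(\ell_i,\ell_i^2)$ with $\ell_i>0$, and each other node carries the join of its children. Let $H$ be the length at the root, and put $\|\ell\|_{1/p}=(\sum_i\ell_i^{1/p})^p$. Define

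$$p(\nu)=\sup\Big\{p\ge1:\ \sup_{\text{join trees}}\frac{H}{\|\ell\|_{1/p}}=\infty\Big\}, \tag{7}$$

with the value 1 if the set is empty.

By scale invariance, (7) reduces to a functional inequality in one variable. The ratio is bounded for $p=1/s$ exactly when some $\psi:(0,1]\to(0,\infty]$, bounded away from zero and with $\psi(1)\le1$, satisfies

$$\psi(\Lambda Q/H^2)\,H^s\le\psi(P/a^2)\,a^s+\psi(Q/b^2)\,b^s$$

for every join with $P\le a^2$ and $Q\le b^2$. One direction is induction over the tree. For the other, take $\psi(x)$ to be the infimum of $\sum_i\ell_i^s$ over trees with root $(1,x)$.

### 2.2 Specification of the Algorithm

**Algorithm 1.** The inputs are $r$, numbers $s\in(0,1]$ and $c\in(0,1)$, a threshold $H_1$, and a join tree $\mathcal T$. The tree has length 1 and at least two leaves, and is computed with $r/c$ in place of $r$. Put $\epsilon=(1-c)/3$, $u=\lceil1/s\rceil$ and $J_0=\lceil u^2/\epsilon\rceil$.

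- **Flat$(H)$:** output $\lceil10H\rceil\lceil2r\rceil$ equal steps with sum $H$.
- **Build$(H)$:** if $H\le H_1$, output Flat$(H)$. Otherwise read $\mathcal T$ from left to right. Output Cool$(\ell H)$ for each leaf $\ell$, and the step $hH$ for each internal node with step $h$.
- **Cool$(H)$:** let $R_j=H\,(J_0/(J_0+j))^u$, and let $J\ge0$ be the first index with $R_J\le\epsilon/5$. Output Build$(R_j-R_{j+1})$ for $j=0,\dots,J-1$. Then output $\lceil r/\epsilon\rceil$ equal steps with sum $R_J$.

SGD is run with the steps of Build$(H)$.

## 3 A Single Join at Different Variance Ratios

Before stating the theory, we illustrate the effect of noise by joining two leaves $(1,1)$. Equation (5) becomes $rh^2(3+h)=1-h$.

| $M_V$ | 0 | 1 | 9 | 99 |
|---|---|---|---|---|
| long step $h$ | 0.414 | 0.320 | 0.163 | 0.056 |
| reserve divided by $H^2$ | 1 | 0.907 | 0.808 | 0.766 |

Without noise, the reserve remains $H^2$, and repeating this join gives the silver rate. With noise, the long step shrinks roughly like $r^{-1/2}$ and part of the reserve is lost. A tree must therefore balance length gained now against reserve needed later. The procedure Cool restores the reserve by ending with shorter and shorter blocks.

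## 4 Convergence Result for the Joining Algorithm

The proofs are in the appendix.

**Convergence Theorem.** *Let $M_V>0$.*

*(i) The minimax error satisfies*

$$\mathcal E_n(M_V)=n^{-p(M_V)+o(1)}\qquad(n\to\infty).$$

*For every $1<p_1<p(M_V)$, Algorithm 1 with suitable inputs gives error $O(n^{-p_1})$.*

*(ii) On $(0,\infty)$, the function $p$ is continuous and nonincreasing, while $\sqrt{M_V}\,(p(M_V)-1)$ is nondecreasing.*

*(iii) With $r=1+M_V$,*

$$1+\frac1{10\sqrt r}\ \le\ p(M_V)\ \le\ 1+\frac2\pi\arcsin\frac1{\sqrt r}.$$

*Hence $\sqrt{M_V}\,(p(M_V)-1)$ converges to a constant in $[1/10,\,2/\pi]$ as $M_V\to\infty$.*

Under optimal tuning, noise therefore changes the exponent and cannot be accounted for by a separate factor. Part (ii) also says that multiplying the batch size by $k$ multiplies $p-1$ by at most $\sqrt k$.

The upper bound extends to the strongly convex setting with affine variance used in [1].

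**Corollary.** *Let $F$ be $L$-smooth and $\mu$-strongly convex, and add a constant $M\ge0$ to the right side of the inequality in (2). For every $s>1/p(M_V)$ there is a schedule of $O_{s,M_V}((L/\mu)^s)$ steps whose $k$-fold repetition, $k\ge1$, gives*

$$\mathbb E[F(w)-F(w_*)]\le 2^{-k}\mu\|w_0-w_*\|^2+\frac{M}{\mu M_V}.$$

The results have limits. We do not have a closed form for $p$, and we do not determine the factor $n^{o(1)}$. The schedules use $L$ and $M_V$. The lower bound concerns predetermined nonnegative steps on the convex class (3). It does not cover adaptive rules, strong convexity, or additional assumptions on individual sample losses.

## 5 Conclusions

At every positive variance ratio, the best exponent that a step length schedule can give SGD is the critical exponent of the recursion (5). This identifies the benchmark against which automatic step length rules can be measured. Whether a rule that tracks ratios at runtime can exceed it at every noise level is a natural next question.

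## Appendix

### A. From join trees to schedules

**Lemma 1 (joining).** *Let schedules $A$ and $B$ have lengths $a,b$ and reserves $P,Q$. Suppose $0\le h<b$ and $rh^2\Lambda\le P$, with $\Lambda$ as in (5). Then $(A,h,B)$ has reserve $\Lambda Q$.*

**Proof.** Let $x$ be the iterate after $A$, let $y$ be the next iterate, and let $x'$ be the iterate after $B$. Condition on the history up to $x$, and put

$$g=\nabla F(x),\quad \bar x=\mathbb Ex',\quad v=x-hg-\bar x,\quad \delta=F(x)-\mathbb EF(x'),\quad S=Q\,\mathbb E\|\nabla F(x')\|^2.$$

The point $y$ has mean $x-hg$ and variance at most $\nu h^2\|g\|^2$. Apply (4) to $B$ with $z=\bar x$. Jensen's inequality gives

$$S\le\|v\|^2+\nu h^2\|g\|^2.$$

Apply it with $z=x$, and use $\mathbb E\|x'-x\|^2\ge\|hg+v\|^2$. This gives

$$2b\delta\ge2h\langle g,v\rangle+\|v\|^2+S-\nu h^2\|g\|^2.$$

Convexity gives $\langle g,v\rangle\ge\delta-h\|g\|^2$. Together, these three inequalities yield

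$$(b-h)\delta\ge S-rh^2\|g\|^2. \tag{8}$$

For arbitrary $z$, the reserve of $B$ and convexity give

$$\mathbb E\big[\|x'-z\|^2+2b(F(x')-F(z))\big]+S\le\|x-z\|^2-2h(F(x)-F(z))+rh^2\|g\|^2.$$

Combine this with (8) multiplied by $\Lambda-1=2(a+h)/(b-h)$:

$$\mathbb E\big[\|x'-z\|^2+2H(F(x')-F(z))\big]+\Lambda S\le\|x-z\|^2+2a(F(x)-F(z))+rh^2\Lambda\|g\|^2.$$

Take full expectations and use the reserve of $A$. ∎

**Lemma 2 (equal steps).** *A schedule of $n$ equal steps with sum $H$ has reserve $(1-5H-r/n)H^2$, provided this number is nonnegative.*

**Proof.** The proviso implies $n\ge r$ and $H\le1/5$. Put $\alpha=H/n$, $G_k^2=\mathbb E\|\nabla F(w_k)\|^2$ and $G=\max_{0\le k\le n}G_k$. Noise increments are orthogonal in $L^2$, so any two iterates are within $L^2$ distance $HG+\alpha\sqrt{n\nu}\,G\le2HG$. Hence $G_k\ge(1-2H)G$ for every $k$. Smoothness gives

$$\mathbb E[F(w_k)-F(w_{k+1})]\ge\alpha(1-r\alpha/2)G_k^2\ge\alpha(1-5H)G^2.$$

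Convexity gives

$$\mathbb E\|w_{k+1}-z\|^2\le\mathbb E\|w_k-z\|^2-2\alpha\,\mathbb E[F(w_k)-F(z)]+r\alpha^2G^2.$$

Sum over $k<n$, using $\mathbb EF(w_k)\ge\mathbb EF(w_n)+(n-k)\alpha(1-5H)G^2$ and $G\ge G_n$. ∎

Lemmas 1 and 2, with $h=0$, show that Flat$(H)$ has reserve 0. We define the *size* of a schedule as its number of steps plus one. Sizes add under joining.

**Lemma 3 (cooling).** *Suppose Cool calls schedules of reserve 0, where the one of length $x$ has size $N(x)$. Put $B(H)=\sup_{0<x\le H}N(x)/(1+x^s)$. Then Cool$(H)$ has reserve $cH^2$ and size at most $C_1B(H)(1+H^s)$, where $C_1\ge1$ depends only on $r,c,s$.*

**Proof.** Let $\Delta_j=R_j-R_{j+1}$. Then $\Delta_j/R_j\le u/(J_0+j+1)$, so $\sum_j(\Delta_j/R_j)^2\le\epsilon$. By Lemma 2, the last block has reserve $(1-2\epsilon)R_J^2$. Attach the other blocks from right to left with $h=0$. By (6), the reserve is at least $(1-3\epsilon)H^2=cH^2$.

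Since $us\ge1$, we have $J=O(1+H^s)$ and $\sum_j\Delta_j^s=O(H^s)$. The size is at most $B(H)(J+\sum_j\Delta_j^s)+O(1)$, and $B(H)\ge1$. ∎

**Proposition 4.** *If $\nu<\nu'$ and $1<p_1<p(\nu')$, then Algorithm 1 with suitable inputs gives error $O(n^{-p_1})$ at variance ratio $\nu$.*

**Proof.** Take $s=1/p_1$ and $c=r/(1+\nu')$. The quantity $\|\ell\|_{1/p}$ is nondecreasing in $p$. So (7) supplies a join tree for $\nu'$ with length 1 and $\sum_i\ell_i^s\le1/(4C_1)$. If it has $k$ leaves, choose $H_1^s\ge4C_1k$. The recursion terminates because every $\ell_i<1$.

By induction, Build$(H)$ has reserve 0. Indeed, Lemma 3 gives each leaf $c$ times the reserve prescribed by the scaled tree. Lemma 1 passes this property to each internal node, because $rh^2\Lambda=cP$ there.

Let $N$ be the size of Build. The function $B$ is finite, by induction on the recursion depth. For $H>H_1$,

$$N(H)\le C_1B(H)\Big(k+H^s\sum_i\ell_i^s\Big)\le\tfrac12B(H)(1+H^s).$$

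Thus $B(H)\le\max\{B(H_1),B(H)/2\}$, so $B$ is bounded. With $n$ steps, padded by zero steps if necessary, we reach a length of order $n^{p_1}$. Now apply (4). ∎

### B. From schedules to scalar inequalities

Fix $\sigma\in(0,1)$ and $t>0$. A *$(\sigma,t)$-design of order $n$* consists of nonnegative numbers $\ell_1,\dots,\ell_{n+1}$, $m_1,\dots,m_{n+1}$ and $\omega_0,\dots,\omega_n$. Define

$$h_i=t\,\omega_i\sqrt{m_i},\qquad S_{jk}=\sum_{j<i\le k}\ell_i+\sum_{j<i<k}h_i,\qquad Y_{jk}=\sigma\sum_{j<i<k}m_i+m_k.$$

We require

$$S_{jk}\ge\omega_j\sqrt{Y_{jk}}\qquad(0\le j<k\le n+1), \tag{9}$$

and that the *value* $q=\omega_0\sqrt{m_{n+1}}$ be positive.

The hard problems are built from one function of two variables. Fix $\epsilon\in(0,1/2)$, and let $\gamma=\sqrt{1-\epsilon^2}$ and $e=(1,0)$. Define

$$\mathcal K=\{g\in\mathbb R_{\ge0}^2:\|g-\epsilon e\|\le1\},\qquad \phi(v)=\max_{g\in\mathcal K}\big(\langle v,g\rangle-\tfrac12\|g\|^2\big).$$

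The function $\phi$ is convex, nonnegative and 1-smooth. Its gradient is the projection onto $\mathcal K$, and it vanishes on the nonpositive quadrant.

**Lemma 5 (turning the gradient).** *For every $\delta>0$ there is $K\ge1$ with the following property. Given steps $a_1,\dots,a_m\ge0$ with sum $T$, where $m\ge0$, there is a trajectory $v_i=v_{i-1}-a_i\nabla\phi(v_{i-1})$ in the nonnegative quadrant such that*

- *$v_m=\nabla\phi(v_m)=(0,\gamma)$;*
- *$\|\nabla\phi(v_i)\|\ge\gamma$ for all $i$;*
- *$v_0=(x,y)$ satisfies $x\le(1+\epsilon)T$ and $y\le\delta(K+T)$.*

**Proof.** We construct $u_i=v_i-\epsilon e$ backwards from $u_m=(-\epsilon,\gamma)$:

$$z=u_i+\epsilon a_ie,\qquad u_{i-1}=z+a_i\,z/\|z\|.$$

All $u_i$ have norm at least 1 and positive second coordinate $u_{i,2}$. The ratio of the first coordinate to the second increases by $\epsilon a_i/u_{i,2}$ in each backward step. Hence $u_i/\|u_i\|$ has first coordinate at least $-\epsilon$.

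The projection of $v_i$ onto the disc is $\epsilon e+u_i/\|u_i\|$. It therefore lies in $\mathcal K$ and equals $\nabla\phi(v_i)$. Its norm is at least $\gamma$, and it lies in $[0,1+\epsilon]\times[0,1]$. This verifies the recursion and all claims except the bound on $y$.

Since $u_{i,2}\le1+\sum_{l>i}a_l$, the coordinate ratio of $u_0$ is at least $-\epsilon/\gamma+\epsilon\log(1+T)$. For $T$ above some $T_0$, this exceeds $2/\delta$, which gives $y\le\delta T$. For $T\le T_0$ we have $y\le1+T_0$. Take $K=\max\{1,(1+T_0)/\delta\}$. ∎

**Proposition 6.** *Let $\nu>0$. There are numbers $\beta<1$ arbitrarily close to 1, each with a constant $K$, for which the following holds. If an $n$-step schedule has worst-case error at most $\mathcal E$ and $\Gamma\ge1$, then there is a $(\nu/r,\,1/(\beta\sqrt r))$-design with*

$$\ell=(K,\dots,K,K+\Gamma),\qquad q^2\ge\frac{\beta^2\Gamma}{8\mathcal E}.$$

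**Proof.** In this proof we normalize $L=2$. Set $\delta=\epsilon\min\{1,\sqrt\nu\}$, take $K$ from Lemma 5, and put

$$\beta^2=\frac{(1-\epsilon)^2\gamma^2}{(1+\epsilon)^2(1+\delta^2)}.$$

This tends to 1 as $\epsilon\to0$.

*The design.* Let $\sigma=\nu/r$, $h_i=(\alpha_i-1)_+$ and $m_{n+1}=\Gamma/2$. With $\ell$ as stated, define backwards in $j$

$$V_j=\beta^2\max_{k>j}\frac{Y_{jk}}{S_{jk}^2},\qquad \omega_j=\frac{\beta}{\sqrt{V_j}},\qquad m_j=rh_j^2V_j\quad(j\ge1).$$

Every $V_j$ is positive. These numbers form a design with the required parameters, and $q^2=\beta^2\Gamma/(2V_0)$. It remains to construct a problem with error at least $V_0/4$. Let $k(j)$ be an index attaining the maximum.

*Phases.* A phase $(j,D)$ starts at iterate $j$ with amplitude $D>0$. Let $k=k(j)$ and $G=D/((1+\epsilon)S_{jk})$. Apply Lemma 5 to $\alpha_{j+1},\dots,\alpha_{k-1}$, followed by an extra step $\Gamma$ if $k=n+1$. Since $K+T\le S_{jk}$, the initial point satisfies $Gx\le D$ and $Gy\le\delta D$. The phase has the function

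$$(\xi,\eta)\longmapsto G^2\phi\Big(\frac{\xi-c}{G},\frac\eta G\Big),\qquad c=D-Gx\ge0.$$

From $(D,Gy)$, gradient descent follows the scaled trajectory, with gradient norms at least $\gamma G$. We call $Gy$ the *offset* of the phase. If $k\le n$, then step $k$ ends at $(c,-\gamma G(\alpha_k-1))$.

*Chains.* If $k\le n$ and $h_k>0$, the phase is followed by the phase $(k,\gamma Gh_k)$. A chain is a maximal such sequence starting from a given phase. It has its own coordinates $z_0,z_1,\dots$, and its $i$-th phase acts on $(\xi,\eta)=(-z_{i-1},z_i)$. The sum of its phase functions is convex, nonnegative, and zero at the origin. It is 2-smooth, because the odd phases use disjoint coordinates, as do the even ones.

The *nominal path* of a chain starts at $(-D,Gy,0,\dots,0)$ and follows gradient descent, except that $z_i$ is moved from 0 to its offset when phase $i$ begins. On this path only the current phase has a nonzero gradient, since every other phase evaluates $\phi$ in the nonpositive quadrant.

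*Noise.* Suppose a chain is at its nominal position before step $l$, within phase $(j,D)$, and that $h_l>0$. We add the following independent mean-zero displacements to step $l$.

1. Associate with this chain and this $l$ a new chain on new coordinates. Its first phase is $(l,A)$, where
$$\epsilon A^2=\frac{(1-\epsilon)^2}{1+\delta^2}\,\nu\gamma^2G^2h_l^2.$$
Its nominal starting point $v$ has $\|v\|^2\le(1+\delta^2)A^2$. Displace its coordinates by $v$ with probability $\epsilon$, and by $-\epsilon v/(1-\epsilon)$ otherwise. The variance is at most $(1-\epsilon)\nu\gamma^2G^2h_l^2$.

2. If $l=k$, let $o\le\delta\gamma Gh_k$ be the offset of the next phase. Displace the corresponding coordinate by $o$ with probability $1-\epsilon$, and by $-o(1-\epsilon)/\epsilon$ otherwise. The variance is at most $o^2/\epsilon\le\epsilon\nu\gamma^2G^2h_k^2$.

In all other cases the chain produces no noise. The gradient noise is the displacement divided by $-\alpha_l$. Its variance is thus at most $\nu$ times the squared gradient norm of the chain that produced it.

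Let $F$ be the sum of the chain beginning with $(0,1)$ and all its descendants. There are finitely many, because starting times increase. They use disjoint coordinates, so $F$ is 2-smooth and (2) holds at every point. Start the first chain at its nominal position and all others at the origin. Each of the others remains there until its starting time. The origin minimizes $F$, and $\|w_0\|^2\le1+\delta^2\le2$.

*The error.* We claim that a phase $(j,D)$ started in nominal position contributes at least $D^2V_j$ to $\mathbb EF(w_n)$, counting its successors and all chains that descend from it or them. We use backward induction on $j$, discarding the nonnegative contributions of all other outcomes. Put $Z=\beta^2D^2/S_{jk}^2$.

- Each new chain created at a step $l\in(j,\min\{k,n\}]$ contributes at least $\epsilon A^2V_l=Z\nu h_l^2V_l=Z\sigma m_l$.
- If $k\le n$, the successor contributes at least $(1-\epsilon)\gamma^2G^2h_k^2V_k\ge Z(1-\sigma)m_k$. Both sides vanish if $h_k=0$.
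- If $k=n+1$, the argument of $\phi$ at iterate $n$ is $v=(0,\gamma)+\Gamma\nabla\phi(v)$. Hence $\phi(v)\ge(\Gamma-\frac12)\gamma^2$, and the phase itself contributes at least $Zm_{n+1}$.

The total is at least $ZY_{jk}=D^2V_j$. Thus $\mathbb EF(w_n)\ge V_0$, and $\mathcal E\ge V_0/4$. ∎

The noise above depends on the iteration counter. This dependence can be removed by discarding zero steps and adding a noiseless coordinate that carries a Huber function of very small slope. The value of that coordinate identifies the iteration, and only the constant 8 changes.

### C. From scalar inequalities to join trees

Regard $0,\dots,n+1$ as the vertices of a convex polygon. Call the chord $(j,k)$ *tight* if (9) is an equality. Sides count as chords.

**Lemma 7 (triangulation).** *Let $0<s<1$. Any design can be replaced by one with the same parameters and value, and with no larger $\sum_i\ell_i^s$, whose entries are all positive and whose tight chords form a triangulation, including all sides.*

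**Proof.** Among designs with the same value and no larger cost $\sum_i\ell_i^s$, choose one of least order $n$.

If such a design had $h_j=0$, we could delete vertex $j$ and merge $\ell_j$ with $\ell_{j+1}$. This preserves the remaining $S_{ik}$ and increases neither $Y_{ik}$ nor the cost. So every such design of order $n$ has all $h_j>0$. Hence all its $m_j$ and $\omega_j$ are positive, and so are the $\ell_i\ge\omega_{i-1}\sqrt{m_i}$.

Fix $m$ and $\omega_0$. The constraints (9) are now *linear* in $(\ell_1,\dots,\ell_{n+1},\omega_1,\dots,\omega_n)$ and define a polyhedron in $\mathbb R_{\ge0}^{2n+1}$. The cost is concave and nondecreasing in each coordinate, so it is minimized at a vertex. No coordinate vanishes there, by the preceding paragraph. At least $2n+1$ chords are therefore tight.

We show that tight chords cannot cross. Suppose $j<j'<k<k'$, with $(j,k)$ and $(j',k')$ tight. Put

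$$W=\omega_j^{-2},\qquad W'=\omega_{j'}^{-2},\qquad a=S_{jj'}+h_{j'},\qquad E=\sigma\sum_{j<i\le j'}m_i.$$

Then $E\le Y_{jj'}\le Wa^2$. Let $x=S_{j'k}$ and $x'=S_{j'k'}$, so that $0<x<x'$. The two tight chords, together with (9) for $(j',k)$ and $(j,k')$, give

$$W(a+x)^2\le E+W'x^2,\qquad W(a+x')^2\ge E+W'x'^2.$$

This is impossible, because

$$\frac{W(a+x)^2-E}{x^2}=\frac{Wa^2-E}{x^2}+\frac{2Wa}{x}+W$$

is strictly decreasing in $x>0$.

A noncrossing family on $n+2$ vertices has at most $2n+1$ chords, with equality only for a triangulation. (For $n=0$, this is a single chord.) ∎

**Proposition 8.** *Let $0<\nu\le\nu'$, $0<\beta<1$ and $p_1>1$. Put $\theta=\beta\sqrt{\nu/\nu'}$ and $p_2=1+\theta(p_1-1)$. Every $(\nu/r,\,1/(\beta\sqrt r))$-design yields a join tree for $\nu'$, with leaves $\ell'$ and length $H$, such that*

$$\frac{H}{\|\ell'\|_{1/p_2}}\ge\Big(\frac{\lambda q}{\|\ell\|_{1/p_1}}\Big)^{\theta},$$

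*where $\lambda>0$ depends only on $\nu$ and $\nu'$.*

**Proof.** *Changing $\sigma$.* Let $r'=1+\nu'$, $\sigma'=\nu'/r'$ and $\lambda=\sqrt{\nu/(r\sigma')}\le1$. Replacing $\sigma$ by $\sigma'$ multiplies each $Y_{jk}$ by at most $\lambda^{-2}$. Replacing $\omega$ by $\lambda\omega$ therefore gives a $(\sigma',t)$-design of value $\lambda q$, where $t=1/(\lambda\beta\sqrt r)$. Note that $\theta t=1/\sqrt{r'}$.

Apply Lemma 7 with $s=1/p_1$, and keep the same letters for the resulting design. Its total length is $H=S_{0,n+1}\ge\lambda q$. The triangulation is a binary tree with root $(0,n+1)$ and leaves $(i-1,i)$. A triangle $j<l<k$ makes $(j,l)$ and $(l,k)$ the children of $(j,k)$. Since its three chords are tight,

$$\omega_j\big(\sqrt{Y_{jk}}-\sqrt{Y_{jl}}\big)=\omega_l\sqrt{Y_{lk}}\,(1+\zeta_l),\qquad \zeta_l=t\sqrt{m_l/Y_{lk}}. \tag{10}$$

*Changing $t$.* For $\tau\in[0,1]$, keep $m$ and $\omega_0$. Define $\omega_l(\tau)$ from the root downwards by (10), with $\tau\zeta_l$ in place of $\zeta_l$. Put

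$$\ell_i(\tau)=\omega_{i-1}(\tau)\sqrt{m_i},\qquad h_l(\tau)=\tau t\,\omega_l(\tau)\sqrt{m_l}.$$

By induction from the leaves, (9) remains an equality on every chord of the triangulation. In particular the total length is still $H$, so $\sum_i\ell_i(0)=H$.

We have $\ell_i(\tau)=\ell_i(0)\prod_l(1+\tau\zeta_l)^{-1}$, where the product runs over the nodes at which the path to leaf $i$ turns right. Since $1+\theta\zeta\ge(1+\zeta)^\theta$, it follows that $\ell_i(\theta)\le\ell_i(1)^\theta\ell_i(0)^{1-\theta}$. Hölder's inequality gives

$$\|\ell(\theta)\|_{1/p_2}\le\|\ell(1)\|_{1/p_1}^\theta H^{1-\theta}.$$

This is the required estimate for $\ell'=\ell(\theta)$.

*Identifying the joins.* Take $\tau=\theta$, and assign to node $(j,k)$ the pair $(S_{jk},\,\omega_j^2m_k)$. Each leaf receives $(\ell_i',\ell_i'^2)$. In a triangle $j<l<k$, call the children's pairs $(a,P)$ and $(b,Q)$, and put $h=h_l$ and $\Lambda=\omega_j^2/\omega_l^2$. The parent's pair is $(a+h+b,\Lambda Q)$, and

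$$r'h^2\Lambda=\omega_j^2m_l=P.$$

Multiplying the identity $Y_{jk}=Y_{jl}+Y_{lk}-m_l/r'$ by $\omega_j^2$ gives

$$(a+h+b)^2=a^2+\Lambda(b^2-h^2).$$

Hence $h<b$ and $\Lambda=(b+2a+h)/(b-h)$. This is the join (5) for $\nu'$. ∎

### D. Proof of the Convergence Theorem

**Parts (i) and (ii).** Let $\underline p(\nu)$ and $\overline p(\nu)$ be the lower and upper limits of $-\log\mathcal E_n(\nu)/\log n$. Flat gives $\underline p\ge1$, so Proposition 4 yields

$$\underline p(\nu)\ge p(\nu')\qquad(\nu<\nu'). \tag{11}$$

Suppose $1<p_1<p_3<\overline p(\nu)$. For infinitely many $n$, some schedule has error at most $n^{-p_3}$. Apply Proposition 6 with $\Gamma=n^{p_1}$. The resulting designs have $\|\ell\|_{1/p_1}=O(n^{p_1})$ and $q=\Omega(n^{(p_1+p_3)/2})$, so $q/\|\ell\|_{1/p_1}$ is unbounded. Proposition 8 then gives $p(\nu')\ge1+\beta\sqrt{\nu/\nu'}\,(p_1-1)$. Letting $\beta\to1$ and $p_1\to\overline p(\nu)$, we obtain

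$$p(\nu')-1\ge\sqrt{\nu/\nu'}\,\big(\overline p(\nu)-1\big)\qquad(0<\nu\le\nu'). \tag{12}$$

This also holds trivially when $\overline p(\nu)=1$.

For $0<\nu_1<\nu<\nu_2$, inequalities (11) and (12) give

$$\underline p(\nu)-1\ \ge\ p(\nu_2)-1\ \ge\ \sqrt{\nu_1/\nu_2}\,\big(\overline p(\nu_1)-1\big)\ \ge\ \sqrt{\nu_1/\nu_2}\,\big(p(\nu)-1\big).$$

Letting $\nu_1,\nu_2\to\nu$ gives $\underline p(\nu)\ge p(\nu)$. Inequality (12) with $\nu'=\nu$ gives $p(\nu)\ge\overline p(\nu)$. The three exponents therefore coincide. They are finite by the upper bound proved next.

The problem classes grow with $\nu$, so $p$ is nonincreasing. By (12), $\sqrt\nu\,(p(\nu)-1)$ is nondecreasing. These two facts imply continuity. Continuity and Proposition 4 give the statement about Algorithm 1.

**Part (iii), upper bound.** Take $F(w)=\lambda w^2/2$ with $0<\lambda\le1$. Multiply its gradient by independent random numbers with mean 1 and second moment $r$. The error is $\lambda\Pi(\lambda)/2$, where

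$$\Pi(\lambda)=\prod_k(1-2\alpha_k\lambda+r\alpha_k^2\lambda^2).$$

Let $\varphi=\arccos r^{-1/2}$ and $s=\pi/(2\pi-2\varphi)\in(1/2,1)$. The classical formula $\int_0^\infty x^{-s-1}\log(1+zx)\,dx=\pi z^s/(s\sin\pi s)$, valid for $|\arg z|<\pi$, gives

$$\int_0^\infty x^{-s-1}\log(1-2x\cos\varphi+x^2)\,dx=0.$$

The integrand changes sign once, from negative to positive. Substituting $x=\sqrt r\,\alpha_k\lambda$ therefore shows that $\int_\mu^\infty\lambda^{-s-1}\log\Pi(\lambda)\,d\lambda\ge0$ for every $\mu>0$.

Take $n\ge2$, $\mu=n^{-1/s}\le1/2$ and $P=\max_{[\mu,1]}\Pi$. Chebyshev's growth bound for polynomials on $[1/2,1]$ gives $\Pi(\lambda)\le P(8\lambda)^{2n}$ for $\lambda\ge1$. Hence

$$0\le\frac ns\log P+2n\Big(\frac{\log8}{s}+\frac1{s^2}\Big),$$

so $P\ge e^{-9}$. Thus $\mathcal E_n\ge\frac12e^{-9}n^{-1/s}$, and $1/s=1+\frac2\pi\arcsin r^{-1/2}$.

**Part (iii), lower bound.** Let $N(H)$ be the least size of a schedule with length $H$ and reserve $H^2/2$. Lemma 3, applied to Flat with $s=1$, shows that size $O(1+H)$ suffices even for reserve $3H^2/4$. Put

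$$\theta=\frac{0.47}{\sqrt r},\qquad R_j=\frac{2H}{j+2},\qquad \Delta_j=R_j-R_{j+1},\qquad a_j=\frac{\Delta_j}{1+\theta}.$$

For $H\ge1$, let $J=\lceil\sqrt H\rceil$. For each $j<J$, use a schedule of length $a_j$ and reserve $a_j^2/2$, followed by the step $h=\theta a_j$. Finish with a schedule of length $R_J$ and reserve $3R_J^2/4$.

Join from right to left. Since $R_{j+1}\ge2\Delta_j$ and $h\le\Delta_j/3$, we have $\Lambda\le2.2$ and $rh^2\Lambda\le a_j^2/2$. So Lemma 1 applies. By (6), the reserve is at least $\frac34H^2\prod_{i\ge3}(1-i^{-2})=H^2/2$. Consequently

$$N(H)\le\sum_{j<J}N(a_j)+O(\sqrt H).$$

Let $\eta=1/(10\sqrt r)$ and $s=1-\eta$. Since $\Delta_j/H\ge(R_j/H)^2/3$,

$$\sum_j(\Delta_j/H)^s\le\int_0^1(x^2/3)^{-\eta}\,dx=\frac{3^\eta}{1-2\eta}<(1+\theta)^s.$$

For the last inequality, convexity bounds the logarithm of the left side by $0.334/\sqrt r$. Concavity bounds that of the right side from below by $0.346/\sqrt r$.

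Thus $\rho=\sum_j(a_j/H)^s<1$. With $B$ as in Lemma 3, we get $N(H)\le B(H)\big(\rho H^s+O(\sqrt H)\big)$. Since $s>1/2$, the function $B$ is bounded, as in Proposition 4. Hence $p(\nu)\ge1/s\ge1+\eta$. The statement about the limit now follows from (ii). ∎

**Proof of the Corollary.** Apply (4) to $F(w)+\tau\sqrt{M/\nu}$, a function of $(w,\tau)$, using the exact derivative in $\tau$. This problem satisfies (2) with no additive term. With comparison point $(w_*,\tau_0)$, any schedule of length $H$ and reserve 0 gives

$$\mathbb E\big[\|w_n-w_*\|^2+2H(F(w_n)-F(w_*))\big]\le\|w_0-w_*\|^2+H^2M/\nu.$$

Take $H=1/\mu$. After rescaling $L$ to 1, the proof of Proposition 4 and the continuity of $p$ provide such a schedule with $O((L/\mu)^s)$ steps. By strong convexity, the left side is at least $2\,\mathbb E\|w_n-w_*\|^2$. After $k-1$ repetitions, the expected squared distance is therefore at most $2^{1-k}\|w_0-w_*\|^2+M/(\mu^2\nu)$. Applying the displayed inequality to the last repetition proves the claim. ∎
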